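\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}
\setlist[description]{font=\normalfont\itshape}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\supp{\operatorname{supp}}
\newcommand\diam{\operatorname{diam}}
\newcommand\var{\operatorname{var}}
\newcommand\Ball{\operatorname{B}}
\newcommand\risk{\mathcal{R}_{0/1}}
\newcommand\dif{\mathrm{d}}

\title{How much can one example weigh?\\ A short proof of the risk bound for interpolating nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
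A nearest neighbor rule with singular weights fits every noisy label and still converges at the minimax rate. The risk bound behind this fact is due to Belkin, Hsu, and Mitra, whose proof rests on the conditional law of the $k$ nearest neighbors given the next one. This paper proves the bound, with a smaller remainder term, by integrating over the position of a single training example. The only probabilistic fact needed about that example is that it is among the $k$ nearest with probability $k/n$.

The same calculation recovers their classification bound under a margin condition, and it gives the optimal regression rate without a lower bound on the density. Singling out one example also shortens the proof of their hard margin bound for simplicial interpolation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A rule that reproduces its training labels exactly also reproduces their noise, and one might expect this noise to spoil its predictions. Belkin, Hsu, and Mitra~\cite{bhm} showed that it need not. Their \emph{weighted \& interpolated nearest neighbor} (wiNN) scheme averages the labels of the $k$ nearest neighbors, with weights that diverge at distance zero. Their main result, \cite[Theorem 4.3]{bhm}, bounds its mean squared error by the usual nearest neighbor bias term plus a variance term of order $1/k$. The minimax rate follows.

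The work lies in the variance term. The weights are unbounded before normalization, and they are measured against a radius that depends on the whole sample. This paper gives an elementary way of handling that dependence.

\paragraph{Related work.}
Interpolation by singular weights goes back to Shepard~\cite{shepard}, and Devroye, Gy\"orfi, and Krzy\.zak~\cite{dgk} proved consistency for one such rule. The arguments closest to ours fall into three groups.

\begin{description}
\item[Conditioning on the radius.]
The proof in~\cite{bhm} follows Chaudhuri and Dasgupta~\cite{cd}. It regenerates the sample in four stages, beginning with the $(k+1)$st neighbor, so that the $k$ nearer points become conditionally iid. It then localizes to an auxiliary radius and applies a conditional moment estimate. Xing, Song, and Cheng~\cite{xsc18,xsc22} obtain optimal classification rates and exact asymptotic constants using the same conditional independence.

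\item[Fixed bandwidths.]
Belkin, Rakhlin, and Tsybakov~\cite{brt} prove optimal rates for Nadaraya--Watson estimates with singular kernels, and Chhor, Sigalla, and Tsybakov~\cite{cst} do so for local polynomial estimates. These are different estimators, in which no nearest neighbor radius appears.

\item[Leaving one out, and packing.]
Isolating one observation by symmetry is a standard step in the study of kernel estimates~\cite[Chapter 5]{gkkw}. The expected mass of a nearest neighbor ball is classical, as are packing bounds for nearest neighbor distances; see~\cite[Chapters 1--2]{bd} and~\cite[Chapter 6]{bach}. We claim none of these devices as new.
\end{description}

\paragraph{What we do.}
We prove \cite[Theorem 4.3]{bhm} under its original hypotheses and with no loss in the constants (Theorem~\ref{thm:main}). From the original proof we keep the bias--variance decomposition, the lower bound $k$ on the normalizing sum, and a radial integral. We drop the regenerated sample, the conditional law of the neighbors, the auxiliary radius, and the conditional moments. They are replaced by one observation: whenever an example has positive weight, the radius is a function of the \emph{other} examples. One application of Fubini's theorem then bounds its squared weight.

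The remaining results are supplements, and Theorem~\ref{thm:main} does not depend on them. Section~\ref{sec:nn} removes the regularity condition from the regression rate and recovers \cite[Corollary 4.6]{bhm}. Section~\ref{sec:simplex} recovers \cite[Theorem 3.5]{bhm} with explicit constants. Appendix~\ref{sec:proofs} contains the proofs, which use no result of~\cite{bhm}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model and notation}

Let $(X_1,Y_1),\dotsc,(X_n,Y_n),(X,Y)$ be iid in $\R^d\times\R$. The first $n$ pairs are used for training and the last for testing. Write $\mu$ for the law of $X$, and put
\[
\eta(x):=\E(Y\mid X=x),\qquad
\bar\sigma^2:=\sup_{x\in\supp(\mu)}\var(Y\mid X=x).
\]
We take $\bar\sigma^2$ to be finite, as otherwise the regression bounds are vacuous. The closed Euclidean ball is $\Ball(x,r)$, Lebesgue measure is $\lambda$, and $Z_0:=\lambda(\supp(\mu))/\lambda(\Ball(0,1))$. The $j$th smallest of $\|X_1-x\|,\dotsc,\|X_m-x\|$ is denoted by $r_{j,m}(x)$.

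In classification, $Y\in\{0,1\}$ and $\risk(f):=\P(f(X)\ne Y)$. The Bayes classifier is $f^*:=\ind{\eta>1/2}$, and an estimate $\hat\eta$ gives the plug-in classifier $\hat f:=\ind{\hat\eta>1/2}$.

\subsection{Conditions on the distribution}

We use the same four conditions as~\cite{bhm}.
\begin{description}
\item[$(A,\alpha)$-smoothness.] $|\eta(x)-\eta(x')|\le A\|x-x'\|^\alpha$ whenever $x,x'\in\supp(\mu)$.
\item[$(c_0,r_0)$-regularity.] $\lambda(\supp(\mu)\cap\Ball(x,r))\ge c_0\lambda(\Ball(x,r))$ whenever $x\in\supp(\mu)$ and $0<r\le r_0$.
\item[$(B,\beta)$-margin.] $\P(|\eta(X)-1/2|\le t)\le Bt^\beta$ whenever $t\ge0$.
\item[$h$-hard margin.] $|\eta-1/2|\ge h>0$ on $\supp(\mu)$.
\end{description}
For a uniform distribution $\mu$, regularity reads
\begin{equation}\label{eq:reg}
\mu(\Ball(x,r))\ge c_0r^d/Z_0,\qquad x\in\supp(\mu),\quad 0<r\le r_0 .
\end{equation}

\section{Nearest neighbor schemes with singular weights}
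\label{sec:nn}

\subsection{Definition and key observations}

Fix $1\le k<n$ and $\delta>0$. The wiNN scheme with weight function $\phi(t)=t^{-\delta}$ is $\hat\eta(x):=\sum_{i=1}^nW_i(x)Y_i$, where, with $R:=r_{k+1,n}(x)$,
\begin{equation}\label{eq:weights}
W_i(x):=\frac{(R/\|X_i-x\|)^{\delta}\,\ind{\|X_i-x\|<R}}
{\sum_{j=1}^n(R/\|X_j-x\|)^{\delta}\,\ind{\|X_j-x\|<R}} .
\end{equation}
At a training point the estimate is defined by continuity, so that $\hat\eta(X_i)=Y_i$. Throughout, $\mu$ has a density. For each $x$, the distances $\|X_i-x\|$ are therefore almost surely positive and distinct, and we ignore the exceptional event. The denominator in~\eqref{eq:weights} then has exactly $k$ non-zero terms, each at least $1$.

By symmetry it is enough to study the weight of the last example, $X_n$. Two facts about it drive the proof.
\begin{description}
\item[Displacement.] The point $X_n$ is one of the $k$ nearest neighbors of $x$ exactly when it is closer than $r_{k,n-1}(x)$. In that case the former $k$th neighbor moves to position $k+1$, so $R=r_{k,n-1}(x)$. The latter radius does not involve $X_n$.
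\item[Counting.] Exactly $k$ of the $n$ examples are neighbors of $x$, so $X_n$ is one of them with probability $k/n$.
\end{description}

\subsection{Mean squared error}

\begin{theorem}\label{thm:main}
Let $\hat\eta$ be the wiNN scheme, and suppose that:
\begin{enumerate}
\item $\mu$ is uniform on a compact subset of $\R^d$ and is $(c_0,r_0)$-regular, with $c_0,r_0>0$;
\item $\eta$ is $(A,\alpha)$-smooth, with $A,\alpha>0$;
\item $0<\delta<d/2$.
\end{enumerate}
If $n\ge 2Z_0k/(c_0r_0^d)$, then at every $x\in\supp(\mu)$,
\[
\E\bigl[(\hat\eta(x)-\eta(x))^2\bigr]
\le A^2\E\bigl[r_{k,n}(x)^{2\alpha}\bigr]
+\bar\sigma^2\left((2/e)^k+\frac{d}{c_0(d-2\delta)k}\right).
\]
\end{theorem}

We have $r_{k,n}\le r_{k+1,n}$ and $2/e<e^{-1/4}$. Integrating over $x$ therefore gives
\[
\E\bigl[(\hat\eta(X)-\eta(X))^2\bigr]
\le A^2\E\bigl[r_{k+1,n}(X)^{2\alpha}\bigr]
+\bar\sigma^2\left(ke^{-k/4}+\frac{d}{c_0(d-2\delta)k}\right),
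\]
which is \cite[Theorem 4.3]{bhm}.

\begin{remark}
The estimate~\eqref{eq:tail} in the proof remains valid with $\rho:=(2Z_0k/(c_0n))^{1/d}\le r_0$ in place of $r_0$. Hence $\E[r_{k,n}(x)^{2\alpha}]\le\rho^{2\alpha}+\diam(\supp(\mu))^{2\alpha}(2/e)^k$. With $k=\lceil n^{2\alpha/(2\alpha+d)}\rceil$, the error is $O(n^{-2\alpha/(2\alpha+d)})$. For $\alpha\le1$ this is the minimax rate~\cite[Chapter 3]{gkkw}.
\end{remark}

When $2\alpha\le d$, the same rate can be had with neither regularity nor a tail estimate. An upper bound on the density is enough.

\begin{theorem}\label{thm:free}
Suppose $\mu$ is supported in $\Ball(0,L)$ and has a density bounded by $M$. Let $\eta$ be $(A,\alpha)$-smooth with $0<\alpha\le d/2$, and let $0<\delta<d/2$. Then for all $1\le k<n$,
\[
\E\bigl[(\hat\eta(X)-\eta(X))^2\bigr]
\le A^2(4L)^{2\alpha}\left(\frac kn\right)^{2\alpha/d}
+\bar\sigma^2\,\frac{d\,M\lambda(\Ball(0,4L))}{(d-2\delta)k}.
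\]
\end{theorem}

\subsection{Classification risk}

The next bound is \cite[Corollary 4.6]{bhm}, where it is derived through effective class interiors and boundaries. Here it comes from the variance calculation already made for regression.

\begin{corollary}\label{cor:margin}
Let $Y\in\{0,1\}$. Suppose conditions 1--3 of Theorem~\ref{thm:main} and the $(B,\beta)$-margin condition hold. If $k/n<p\le c_0r_0^d/Z_0$ and $\gamma>0$, then
\[
\P(\hat f(X)\ne f^*(X))
\le B\left(\gamma+A\Bigl(\frac{Z_0p}{c_0}\Bigr)^{\alpha/d}\right)^{\beta}
+\exp\left(-\frac{np}{2}\Bigl(1-\frac{k}{np}\Bigr)^2\right)
+\frac{d}{4k\gamma^2c_0(d-2\delta)} .
\]
\end{corollary}

\section{Interpolation on a Delaunay triangulation}
\label{sec:simplex}

The other scheme in~\cite{bhm} divides the convex hull of $X_1,\dotsc,X_n$ into non-degenerate simplices whose vertices are training points. We use a Delaunay triangulation, meaning that the open circumscribed ball of each simplex contains no training point. On a simplex, $\hat\eta(x)$ is the average of the $d+1$ vertex labels, weighted by the barycentric coordinates of $x$. Outside the hull, $\hat\eta:=1/2$.

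\begin{theorem}\label{thm:simplex}
Let $Y\in\{0,1\}$, and let $\mu$ be uniform on a compact convex set with non-empty interior. Suppose $\eta$ has an $h$-hard margin and is continuous at $\mu$-almost every point. Then the plug-in classifier for simplicial interpolation satisfies
\[
\limsup_{n\to\infty}\E[\risk(\hat f)]\le\risk(f^*)\bigl(1+(d+1)(1-h^2)^d\bigr).
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.5]{bhm}. There the support is a simple polytope, and $\eta$ is Lipschitz away from a class boundary whose $\epsilon$-neighborhoods have mass tending to zero. Such an $\eta$ is continuous almost everywhere. Their factor $1+c_1e^{-c_2d}$ follows with $c_1=2/h^2$ and $c_2=h^2/2$, because $d+1\le(2/h^2)e^{h^2d/2}$.
\end{remark}

The original proof treats small and large noise levels separately, in order to keep the factor $\risk(f^*)$ in the excess risk. We obtain that factor at all noise levels by singling out one mislabeled vertex. The only geometric input is that the simplex containing the test point shrinks. Liu and Yin~\cite{ly} study how fast it does so; we prove the qualitative statement that we need.

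\section{Discussion}
\label{sec:discussion}

The variance of the wiNN scheme is a sum over single examples, so bounding it calls for no information about the joint law of the neighbors. That law remains useful for finer questions, such as the normal approximations in~\cite{xsc22}.

Another way to avoid it would be to replace the random radius by a deterministic one and argue as for a fixed bandwidth~\cite{brt}. With the radius $(2Z_0k/(c_0n))^{1/d}$, this counts $2k$ points in place of $k$ and doubles the leading variance term. The radius $r_{k,n-1}(x)$ is just as easy to integrate against, and it counts exactly $k$.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $x\in\supp(\mu)$. Write $W_i:=W_i(x)$, $R:=r_{k+1,n}(x)$, $T:=r_{k,n-1}(x)$, and $C:=d/(c_0(d-2\delta))$. Given $X_1,\dotsc,X_n$, the errors $Y_i-\eta(X_i)$ are independent and centered, and smoothness gives $|\sum_iW_i\eta(X_i)-\eta(x)|\le A\,r_{k,n}(x)^\alpha$. Hence
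\begin{equation}\label{eq:bv}
\E\bigl[(\hat\eta(x)-\eta(x))^2\bigr]
\le A^2\E\bigl[r_{k,n}(x)^{2\alpha}\bigr]+\bar\sigma^2\,\E\sum_{i=1}^nW_i^2 .
\end{equation}
We bound the last expectation on the events $R\le r_0$ and $R>r_0$ in turn.

The weight $W_n$ vanishes unless $\|X_n-x\|<T$, in which case $R=T$. The denominator in~\eqref{eq:weights} is at least $k$, so
\begin{equation}\label{eq:last}
W_n\le\frac1k\left(\frac{T}{\|X_n-x\|}\right)^{\delta}\ind{\|X_n-x\|<T}.
\end{equation}
For $0<r\le r_0$, polar coordinates and~\eqref{eq:reg} give
\begin{equation}\label{eq:polar}
\int_{\Ball(x,r)}\left(\frac{r}{\|z-x\|}\right)^{2\delta}\mu(\dif z)
\le\frac{d\,r^d}{Z_0}\int_0^1t^{d-1-2\delta}\,\dif t
\le C\mu(\Ball(x,r)).
\end{equation}
Since $X_n$ is independent of $T$, we may integrate the square of~\eqref{eq:last} over $X_n$ first, using~\eqref{eq:polar} with $r=T$ when $T\le r_0$. By symmetry of the sample,
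\begin{equation}\label{eq:key}
\E\Bigl[\ind{R\le r_0}\sum_{i=1}^nW_i^2\Bigr]
=n\,\E\bigl[\ind{T\le r_0}W_n^2\bigr]
\le\frac{nC}{k^2}\,\E\bigl[\mu(\Ball(x,T))\bigr]
=\frac Ck .
\end{equation}
In the last step, $\E[\mu(\Ball(x,T))]$ is the probability that $X_n$ is among the $k$ nearest neighbors of $x$, which is $k/n$.

On the event $R>r_0$ we use $\sum_iW_i^2\le1$. Let $N$ count the training points in $\Ball(x,r_0)$. By~\eqref{eq:reg}, this ball has mass $m\ge c_0r_0^d/Z_0\ge2k/n$, so
\begin{equation}\label{eq:tail}
\P(R>r_0)=\P(N\le k)\le\E\bigl[2^{k-N}\bigr]=2^k(1-m/2)^n\le(2/e)^k .
\end{equation}
Substituting~\eqref{eq:key} and~\eqref{eq:tail} into~\eqref{eq:bv} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Inequalities~\eqref{eq:bv} and~\eqref{eq:last} did not use uniformity or regularity. The integral in~\eqref{eq:polar} is now at most $\frac{d}{d-2\delta}M\lambda(\Ball(0,1))\,r^d$ for every $r>0$. Integrating over $X_n$ as before gives
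\[
\E\sum_{i=1}^nW_i(X)^2\le\frac{n}{k^2}\cdot\frac{d\,M\lambda(\Ball(0,1))}{d-2\delta}\,\E\bigl[r_{k,n-1}(X)^d\bigr].
\]
Also $r_{k,n}\le r_{k,n-1}$, so Jensen's inequality gives $\E[r_{k,n}(X)^{2\alpha}]\le(\E[r_{k,n-1}(X)^d])^{2\alpha/d}$. Both terms of the theorem therefore follow from
\[
\E\bigl[r_{k,n-1}(X)^d\bigr]\le(4L)^d\,k/n .
\]

We prove this by the usual packing argument (cf.~\cite{bach,bd}). Let $\rho_i\le2L$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $n-1$ training points. It has the same law as $r_{k,n-1}(X)$. The open balls with centers $X_i$ and radii $\rho_i/2$ lie in $\Ball(0,2L)$. No point belongs to $k+1$ of them, for otherwise the center $X_i$ of the largest would have $k$ other centers at distance less than $\rho_i$. Comparing volumes gives $\sum_i(\rho_i/2)^d\le k(2L)^d$, and we take expectations. \qed

\subsection{Proof of Corollary~\ref{cor:margin}}

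Put $\rho:=(Z_0p/c_0)^{1/d}\le r_0$. By the margin condition, the points with $|\eta(x)-1/2|\le\gamma+A\rho^\alpha$ have mass at most the first term of the bound. Fix any other $x\in\supp(\mu)$, and let $R:=r_{k+1,n}(x)$.

By~\eqref{eq:reg}, $\mu(\Ball(x,\rho))\ge p$. Thus $\P(R>\rho)\le\P(N\le k)$, where $N$ is binomial with parameters $n$ and $p$. The Chernoff bound states that $\P(N\le(1-s)np)\le e^{-s^2np/2}$ for $0<s<1$ \cite[Chapter 4]{mu}. Taking $s=1-k/(np)$ gives the second term.

If $R\le\rho$, then $|\sum_iW_i\eta(X_i)-\eta(x)|\le A\rho^\alpha$. In that case $\hat f(x)\ne f^*(x)$ forces $|\sum_iW_i(Y_i-\eta(X_i))|>\gamma$. Given $X_1,\dotsc,X_n$, this has probability at most $\sum_iW_i^2/(4\gamma^2)$, by Chebyshev's inequality. Now~\eqref{eq:key}, whose proof needs only $k<n$, gives the third term. \qed

\subsection{Proof of Theorem~\ref{thm:simplex}}

Let $q:=\min(\eta,1-\eta)$. Then $q\le1/2-h$ on $\supp(\mu)$, and $\risk(f^*)=\E[q(X)]$.

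\paragraph{One simplex.}
Condition on $X_1,\dotsc,X_n$, and on $X$ falling in a given simplex on which $f^*$ is constant. Call its vertices $V_0,\dotsc,V_d$. The support is convex, so $X$ is uniform on this simplex. Its barycentric coordinates can therefore be written as $G_j/(G_0+\dotsb+G_d)$, where the $G_j$ are iid standard exponential variables~\cite[Chapter V]{devroye}, independent of the labels.

Set $\xi_j:=1$ if the label of $V_j$ differs from $f^*(V_j)$, which happens with probability $q(V_j)$, and $\xi_j:=-1$ otherwise. Then
\[
\E\bigl[e^{h\xi_jG_j}\bigr]=\frac{q(V_j)}{1-h}+\frac{1-q(V_j)}{1+h}\le\frac{1-2h^2}{1-h^2}\le1-h^2 .
\]
If $\hat f(X)\ne f^*(X)$, then $\sum_j\xi_jG_j\ge0$. So some $i$ has $\xi_i=1$ and $G_i\ge-\sum_{j\ne i}\xi_jG_j$. Since $0<h\le1/2$, we have $\P(G_i\ge t)=\min(1,e^{-t})\le e^{-ht}$ for every real $t$. A union bound over $i$ shows that the conditional probability of $\hat f(X)\ne f^*(X)$ is at most
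\begin{equation}\label{eq:vertex}
\sum_{i=0}^dq(V_i)\prod_{j\ne i}\E\bigl[e^{h\xi_jG_j}\bigr]\le(1-h^2)^d\sum_{i=0}^dq(V_i).
\end{equation}

\paragraph{The simplex shrinks.}
Fix $x$ and $\epsilon>0$ with $\Ball(x,2\epsilon)\subseteq\supp(\mu)$, and choose a finite $\epsilon/2$-net in $\Ball(x,\epsilon)$. With probability tending to one, each net point is at distance less than $\epsilon/2$ from a training point. On this event, every open ball of radius $\epsilon$ with center in $\Ball(x,\epsilon)$ contains a training point.

It follows that $x$ lies in the convex hull. Otherwise some half-space with $x$ on its boundary would be free of training points, and it would contain such a ball. It also follows that any simplex containing $x$ has circumradius less than $\epsilon$. Otherwise, contracting its empty circumscribed ball toward $x$ would again produce such a ball with no training point in it. Hence that simplex lies in $\Ball(x,2\epsilon)$.

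\paragraph{Conclusion.}
Let $E_n$ be the event that $X$ lies in a simplex on which $f^*$ is constant, and let $V_0,\dotsc,V_d$ be the vertices of that simplex. By~\eqref{eq:vertex},
\[
\E[\risk(\hat f)]-\risk(f^*)\le\P(\hat f(X)\ne f^*(X))
\le1-\P(E_n)+(1-h^2)^d\,\E\Bigl[\mathbf 1_{E_n}\sum_{i=0}^dq(V_i)\Bigr].
\]
For $\mu$-almost every $x$, the point $x$ is interior to the support and $\eta$ is continuous at $x$. The hard margin then makes $f^*$ constant near $x$. Given $X=x$, the previous step shows that $\mathbf 1_{E_n}\to1$ and $\mathbf 1_{E_n}\sum_iq(V_i)\to(d+1)q(x)$ in probability. By bounded convergence, the right-hand side tends to $(d+1)(1-h^2)^d\,\risk(f^*)$. \qed

\end{document}
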